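# When Interaction Helps in Multi-Sender Index Coding: A Graph-Theoretic Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider several senders, each holding some of $N$ independent messages, that share a noiseless broadcast channel to receivers with side information. In multi-sender index coding each sender encodes only its own messages, although it could also use what it has heard from the others. For zero-error codes, we determine exactly which patterns of overlap between the senders make this restriction harmless. Join two messages if some sender holds both. We call the pattern Ptolemaic if this graph is chordal and gem-free and each of its cliques is held by one sender. For Ptolemaic patterns, which include all two-sender patterns, interaction never lowers the optimal broadcast rate. Every other pattern admits a unicast problem, with several messages in place of each original one, in which two rounds strictly beat every non-interactive code. Three senders suffice for this, and a gap also occurs in cooperative data exchange with general demands. When the number of senders may grow, interaction can multiply the savings over uncoded transmission by $N^{1/250}$. Linear codes gain nothing from interaction.

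## I. Introduction

A sender that knows which messages its receivers already have can shorten its broadcast by coding across messages. Finding the shortest such broadcast is the index-coding problem [1], [2]. In the multi-sender version, the messages are spread over several senders, possibly with overlaps, and the total number of transmitted bits is to be minimized.

The standard multi-sender model makes each transmission a function of the messages stored at its sender. Yet senders on a shared channel can often hear one another. This is always so in *cooperative data exchange* [3], one of the motivations for the model, where the senders are the receivers themselves. If every client wants every message, listening does not lower the asymptotic rate, by a theorem of Csiszár and Narayan [4]. Interaction is known to help for correlated inputs under zero error [5] and for computing functions [6]. These results do not cover index coding, where the messages are independent and each receiver wants only some of them.

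Ong et al. [7] introduced multi-sender index coding and described the senders by a *message graph*. Thapa et al. [8] studied two senders with unicast demands. They used the complement of that graph, the *sender-constraint graph*, to extend the cycle-cover, clique-cover and local-chromatic schemes, and they found cases that reduce to single-sender problems. Later works expressed the two-sender rate through the rates of sub-problems for structured side information [9], [10], and developed composite coding and outer bounds for any number of senders [11], [12]. Porter and Wootters [13] studied linear codes for data exchange with general demands, under the name embedded index coding. The encoders in [7]–[13] do not listen.

In this paper, we ask when that assumption loses nothing. We show that the answer can be read from the sender-constraint graph, together with the list of cliques that the senders hold. To our knowledge, no multi-sender index-coding problem was previously known in which interaction lowers the optimal broadcast rate.

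### A. Our contributions

All codes below have zero error and may be nonlinear. We first prove that for Ptolemaic sender settings, non-interactive codes meet a combinatorial lower bound that holds for all interactive codes (Theorem 1). We then prove the converse: every other setting has a blow-up carrying a unicast problem in which interaction strictly helps (Theorem 2). The same construction shows that the uselessness of interaction in data exchange does not extend to general demands (Corollary 2). Finally, we construct unicast problems, with a growing number of senders, in which interaction multiplies the savings by a power of $N$ (Theorem 3).

The relative gap in rate that we certify is small, and the savings in Theorem 3 are a vanishing fraction of $N$. We do not determine whether the ratio of the two *rates* can be unbounded.

We use several known ideas. Theorem 1 combines covering by copies of one independent set [14], the action of the symmetric group on type classes [15], and the laminar structure of Ptolemaic graphs [16], [17]. The separations start from a known violation of Ingleton's inequality, namely two independent bits with their OR and their AND (see [18] for distributions of this kind). Forcing an entropy profile through demands is in the spirit of [19]. Theorem 3 uses conditionally independent copies, as in [20], and recursive amplification, as in [21].

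## II. Problem Setup and Definitions

A *problem* consists of the following:

- Messages $x_v\in\{0,1\}^t$, indexed by a set $V$ of size $N$. We write $x_S=(x_v)_{v\in S}$.
- A *sender setting*, which is a list of sets $\mathcal M_s$ with union $V$. Sender $s$ holds $x_{\mathcal M_s}$.
- A set of *requests* $(v,W)$ with $v\notin W$. Each stands for a receiver that knows $x_W$ and wants $x_v$.

The problem is *unicast* if every message has exactly one request. The requests then form a side-information digraph, as in [8].

**Definition 1 (Index code and interactive code).** In an *index code*, each sender transmits a fixed number of bits that depend only on its own messages. In an *interactive code*, the bits sent so far determine whether to stop and who sends the next bit. That bit may depend on its sender's messages and on all earlier bits. In both cases the *codeword* is the whole transmission. For every request $(v,W)$ and every message tuple, the codeword and $x_W$ must determine $x_v$.

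An interactive code has *two rounds* if some transmissions use nothing that was heard and the remaining ones listen only to those.

**Definition 2 (Rates and savings).** The rate $\beta$ is the infimum, over $t$ and over index codes, of the codeword length divided by $t$. The rate $\beta^{\rm int}$ is defined in the same way from the worst-case length of interactive codes. The *savings* are $\sigma=N-\beta$ and $\sigma^{\rm int}=N-\beta^{\rm int}$.

**Definition 3 (Fibers and cylinder intersections).** A *fiber* of a code is the set of message tuples with a given codeword. A set $Z$ of tuples is *decodable* if, for every request $(v,W)$, any two tuples of $Z$ that agree on $W$ agree on $v$. It is a *cylinder intersection* if $Z=\{x: x_{\mathcal M_s}\in Z_s\text{ for all }s\}$ for some sets $Z_s$. Put
$$\kappa=N-\sup\tfrac1t\log|Z|,$$
where the supremum is over $t$ and over nonempty decodable cylinder intersections. Logarithms are binary.

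The decoding condition in Definition 1 says exactly that every fiber is decodable.

For a finite random vector $Y$ and a suitable length $n$, let $\mathcal T_S$ be the set of $n$-sequences whose empirical distribution is the law of $Y_S$. We use two standard facts [22]. First, $\log|\mathcal T_S|=nH(Y_S)+O(\log n)$. Second, a sequence in $\mathcal T_W$ has at most $2^{nH(Y_S|Y_W)}$ extensions in $\mathcal T_{S\cup W}$.

### A. Graphical representation of the sender setting

The sender-constraint graph $G_o$ joins two messages if no sender holds both. Its complement $\bar G_o$ is the message graph. A *hole* is an induced cycle of length at least four. A *gem* is an induced path on four vertices together with a fifth vertex adjacent to all four. Graphs with no hole are *chordal*, and chordal graphs with no gem are the *Ptolemaic* graphs [23].

**Definition 4 (Ptolemaic setting).** A sender setting is *Ptolemaic* if $\bar G_o$ has no hole and no gem, and every clique of $\bar G_o$ lies in some $\mathcal M_s$.

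Every two-sender setting is Ptolemaic. So is every setting in which the senders form a tree and each message is held by one sender or by two adjacent senders. The three-sender settings $\{1,2\},\{2,3\},\{1,3\}$ and $\{0,1,2\},\{0,2,3\},\{0,3,4\}$ are not.

**Definition 5 (Blow-up).** A *blow-up* of a sender setting replaces each message by a nonempty *class* of messages, held by the same senders.

A blow-up keeps the senders and their pattern of overlaps.

## III. Results

**Proposition 1.** *Every problem satisfies $\kappa\le\beta^{\rm int}\le\beta$. An interactive code with a fixed speaking order and linear encoders can be replaced by an index code of the same length.*

*Proof:* A tuple produces a given codeword exactly when each sender, hearing the prefixes of that codeword, emits its own bits of it. Hence every fiber is a decodable cylinder intersection. A code of length $\ell$ has at most $2^\ell$ fibers, so one has at least $2^{Nt-\ell}$ elements. This gives $\kappa\le\beta^{\rm int}$, and $\beta^{\rm int}\le\beta$ is immediate.

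In a linear code, each symbol is a linear function of its sender's messages plus a linear function of earlier symbols. Dropping the second term does not change the fibers. ∎

We will use the following standard covering argument three times.

**Lemma 1.** *Let a finite group act transitively on a finite set $\Omega$, and let $\emptyset\ne\Lambda\subseteq\Omega$. There is a list of at most $1+(|\Omega|/|\Lambda|)\ln|\Omega|$ group elements such that every point of $\Omega$ is moved into $\Lambda$ by one of them.*

*Proof:* A list of $m$ independent uniform elements fails with probability at most $|\Omega|e^{-m|\Lambda|/|\Omega|}$. ∎

### A. Ptolemaic settings and a permutation scheme

Call a set of messages a *node* if it is a singleton or a nonempty intersection of maximal cliques of $\bar G_o$. The next property is known [17]; we include its short proof.

**Lemma 2.** *If $\bar G_o$ has no hole and no gem, then any two nodes inside one maximal clique $K$ are nested or disjoint.*

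*Proof:* It suffices to prove this for the sets $K\cap K'$ with $K'$ a maximal clique, since a nonempty intersection of such sets is then one of them.

Suppose that $K\cap K'$ and $K\cap K''$ share a vertex $d$, and that there are $c\in(K\cap K')\setminus K''$ and $c'\in(K\cap K'')\setminus K'$. By maximality, some $a\in K'$ is not adjacent to $c'$, and some $b\in K''$ is not adjacent to $c$. These five vertices are distinct. If $a$ and $b$ are adjacent, then $a,c,c',b$ is a hole. Otherwise it is an induced path, which forms a gem with $d$. ∎

Thus every node $S$ with $|S|\ge2$ is partitioned by its *children*, the maximal nodes properly contained in $S$.

**Theorem 1.** *If the sender setting is Ptolemaic, then $\beta=\beta^{\rm int}=\kappa$ for every set of requests.*

*Proof:* By Proposition 1, it suffices to show $\beta\le\kappa$. Let $Z$ be a nonempty decodable cylinder intersection for $t$-bit messages. Let $Y$ be uniform on $Z$, and let $n$ be a large multiple of $|Z|$. We construct an index code for $nt$-bit messages.

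*Encoding.* For each node $S$ we define a sequence $y_S\in\mathcal T_S$ and a transmission, both depending only on $x_S$. Since $S$ is a clique, some sender can make this transmission.

For a singleton $\{v\}$, fix an injection $x_v\mapsto(i_v,y_v)$ with $y_v\in\mathcal T_v$ and $1\le i_v\le\lceil2^{nt}/|\mathcal T_v|\rceil$. Transmit $i_v$, and put $e(\{v\})=t-H(Y_v)$.

Now let $S$ have children $S_1,\dots,S_m$. Permuting the $n$ positions separately in each factor is a transitive action on $\prod_i\mathcal T_{S_i}$, and this product contains $\mathcal T_S$. Fix a list as in Lemma 1. Transmit the position of its first entry $(\pi_1,\dots,\pi_m)$ for which
$$y_S:=(\pi_1y_{S_1},\dots,\pi_my_{S_m})\in\mathcal T_S .$$
Put $e(S)=\sum_iH(Y_{S_i})-H(Y_S)$. Every node $S$ costs at most $ne(S)+O(\log n)$ bits.

*Decoding.* Let a node $S$ lie in a maximal clique $K$. Composing permutations along the chain of nodes from $S$ to $K$ gives a permutation $\pi_{K,S}$, determined by the codeword, such that $y_K|_S=\pi_{K,S}\,y_S$.

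The maximal cliques of a chordal graph can be ordered as $K_1,\dots,K_p$ so that each nonempty set $R_j=K_j\cap(K_1\cup\dots\cup K_{j-1})$ lies in a single earlier clique $K_i$ [24]. Then $R_j=K_j\cap K_i$ is a node. Let $\rho_j$ be the identity if $R_j$ is empty, and otherwise put
$$\rho_j=\rho_i\,\pi_{K_i,R_j}\,\pi_{K_j,R_j}^{-1}.$$
The sequences $\rho_jy_{K_j}$ and $\rho_iy_{K_i}$ agree on $R_j$. By induction on $j$, there is one sequence $z$ of $n$ tuples on $V$ with $z|_{K_j}=\rho_jy_{K_j}$ for all $j$.

On each maximal clique, each of these $n$ tuples agrees with some element of $Z$. Every $\mathcal M_s$ lies in a maximal clique and $Z$ is a cylinder intersection, so all $n$ tuples belong to $Z$. Moreover, each $z_v$ is obtained from $y_v$ by a permutation that the codeword determines. A receiver $(v,W)$ can therefore compute $z_W$. It finds $z_v$ position by position, because $Z$ is decodable, and then recovers $y_v$ and $x_v$.

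*Length.* If $U$ is a node or is empty, the sum of $e(S)$ over the nodes $S\subseteq U$ telescopes to $t|U|-H(Y_U)$. The nodes that appear for the first time in $K_j$ are those contained in $K_j$ but not in $R_j$. Hence
$$\sum_Se(S)=\sum_j\big(t|K_j\setminus R_j|-H(Y_{K_j}|Y_{R_j})\big)\le tN-H(Y_V)=tN-\log|Z|,$$
by the chain rule and because conditioning reduces entropy. Letting $n\to\infty$ gives $\beta\le N-\frac1t\log|Z|$. ∎

It is noted in [8] that two senders behave as one if either holds all messages. Theorem 1 gives a local version of this.

**Corollary 1.** *Suppose the setting is Ptolemaic and, for every request $(v,W)$, some sender holds $W\cup\{v\}$. Then $\beta$ equals the single-sender rate for the same requests.*

*Proof:* Let $Z_0$ be a largest fiber of a single-sender code of length $\ell$. The set of tuples that agree on each $\mathcal M_s$ with some element of $Z_0$ is a cylinder intersection containing $Z_0$. By the hypothesis it is decodable. So $\beta=\kappa\le\ell/t$. The reverse inequality is trivial. ∎

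### B. Non-Ptolemaic settings and the gain from interaction

Fix $r\ge2$ and a large integer $L$. Let $\xi,\eta$ be independent fair bits. On $\mathcal U=\{a,b,d,c_1,\dots,c_r\}$ define
$$Y_{c_i}=\xi,\qquad Y_d=\eta,\qquad Y_a=\xi\vee\eta,\qquad Y_b=\xi\wedge\eta .$$
Write $c=c_1$ and $c'=c_r$. Let $h=H(Y_a)=H(Y_b)=0.811\ldots$, and note that $h>3/4$.

**Definition 6 (Base requests).** Each $u\in\mathcal U$ is an ordered *group* of $n_u=\lceil LH(Y_u)\rceil$ messages. For $W\subseteq\mathcal U\setminus\{u\}$, put $n_{u|W}=\lceil LH(Y_u|Y_W)\rceil$. For every such pair $u,W$, receivers that know the groups in $W$ and the first $n_{u|W}$ messages of $u$ request the other messages of $u$.

Put $\lambda=(r-1)L+n_a+n_b$. Each $Y_u$ is determined by the others, so every message is requested at least once.

The *unicast version* replaces each message by one copy for each of its requests. The receiver of a copy knows the other copies of that message and all copies of its original side information. A code for the base requests, applied to the XOR of the copies of each message, serves the unicast version.

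**Lemma 3.** *Suppose that a sender $S_a$ holds the groups $a,c,d$, a sender $S_b$ holds $b,c',d$, and some sender holds $c_i,c_{i+1}$ for each $i<r$. For large $t$ divisible by four, a two-round code meets the base requests with $\lambda t$ main bits and $O(\log t)$ further bits. Of the main bits, $S_a$ sends $n_at$ and $S_b$ sends $n_bt$. Only $S_b$ listens.*

*Proof:* Let $n=Lt$. We choose labels $\varphi_u:\mathcal T_u\to\{0,1\}^{n_ut}$, using the same map for all $c_i$, with the following property.

$(*)$ For all $u$, $W$, $y_W\in\mathcal T_W$ and every string of $n_{u|W}t$ bits, at most $n$ sequences $y_u$ with $(y_u,y_W)\in\mathcal T_{W\cup\{u\}}$ have a label beginning with that string.

Take independent uniform labels. In each case of $(*)$ there are at most $2^{n_{u|W}t}$ candidates, and each matches with probability $2^{-n_{u|W}t}$. So the case fails with probability at most $1/n!$. There are $2^{O(n)}$ cases, and hence $(*)$ can be met.

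By the case $W=\emptyset$, each $\varphi_u$ is at most $n$-to-one. Therefore the image $\Lambda$ of $\mathcal T_{\{c,d\}}$ under $(\varphi_c,\varphi_d)$ has density $n^{-O(1)}$ in $\{0,1\}^{2n}$.

In the first round, $S_a$ uses Lemma 1 to announce, in $O(\log n)$ bits, a translation that moves $(x_c,x_d)$ into $\Lambda$. It picks a preimage $(y_c,y_d)$ of the translated point, which extends uniquely to $y\in\mathcal T_{\mathcal U}$. It sends $x_a\oplus\varphi_a(y_a)$. For each pair $u,W$, it also sends the position of $y_u$ among the at most $n$ sequences in $(*)$. The sums $x_{c_i}\oplus x_{c_{i+1}}$ are sent in the same round.

Now $S_b$ learns $x_c$, and so it knows the labels of $y_c$ and $y_d$. The positions for $W=\emptyset$ give it $y$. It sends $x_b\oplus\varphi_b(y_b)$.

The codeword determines $x_u\oplus\varphi_u(y_u)$ for every $u$. A receiver for the pair $u,W$ thus knows $y_W$ and the first $n_{u|W}t$ bits of $\varphi_u(y_u)$. The announced position gives $y_u$, and hence $x_u$. ∎

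Here $S_b$ listens so that the OR and the AND are taken of the same two sequences. We now show that no index code can imitate this.

Call a sender *left* if the only groups it holds are among $a,c,d$, and *right* if they are among $b,c',d$. Let the messages be independent and uniform, and let $X_S$ collect all messages, or all copies, in the groups $S\subseteq\mathcal U$. For a codeword $C$, put
$$T(S)=I(X_S;C),\qquad \tau(S)=\sum_{u\in S}H(Y_u)-H(Y_S).$$
Juxtaposition denotes union. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ in the rest of this subsection do not depend on $L$, $t$ or $\delta$.

**Lemma 4.** *Let an index code for the base requests, or for their unicast version, have length at most $(\lambda+\delta)t$ with $\delta\ge1$. Let $E$ consist of the transmissions of the left and right senders. Then*

1. *$T(S)=(L\tau(S)+O(\delta))t$ for every $S\subseteq\mathcal U$;*
2. *$H(E)\le\big((h+\frac34)L+O(\delta)\big)t$.*

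*Proof:* Expand $I(X_u;C|X_W)$ by the chain rule over the messages of $u$ in order, keeping the copies of one message together. By decodability, each term after the first $n_{u|W}$ is at least $t$. So
$$T(Wu)-T(W)\ge(n_u-n_{u|W})t\ge\big(L\tau(Wu)-L\tau(W)-1\big)t .$$
Summing along a chain from $\emptyset$ to $S$ gives the lower bound in 1). Summing from $S$ to $\mathcal U$ gives the upper bound, because $T(\mathcal U)\le(\lambda+\delta)t$ and $\lambda\le L\tau(\mathcal U)+2$.

For 2), put $U(S)=I(X_S;E)$ and $g(S)=T(S)-U(S)=I(X_S;C|E)$. Both functions are nonnegative and nondecreasing. Given $X_d$, the left transmissions depend only on $X_{ac}$ and the right ones only on $X_{bc'}$. Hence $X_{ac}$ and $X_{bc'}$ are independent given $(X_d,E)$, which means that
$$U(SS'd)=U(Sd)+U(S'd)-U(d)\qquad(S\subseteq ac,\ S'\subseteq bc').\tag{1}$$
Since $H(E)=U(abcc'd)$, we obtain
$$\Delta:=T(acd)+T(bc'd)-H(E)=g(acd)+g(bc'd)+U(d).$$
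From (1) and monotonicity,
$$g(ab)\le g(abd)\le T(abd)-T(ad)-T(bd)+\Delta,\tag{2}$$
$$g(abcc')\ge g(cc')\ge T(cc')-U(cc'd)\ge T(cc')-T(cd)-T(c'd).\tag{3}$$
Also, $I(X_a;X_b|E)\le I(X_{ac};X_{bc'}|E)$ gives
$$\begin{aligned}U(ab)-U(a)-U(b)&\le U(abcc')-U(ac)-U(bc')\\&\le T(abcc')-T(ac)-T(bc')-g(abcc')+\Delta .\end{aligned}\tag{4}$$
The values of $\tau$ that occur are as follows.

| $S$ | $a,\ b,\ cd,\ c'd$ | $ac,\ ad,\ bc',\ bd$ | $cc'$ | $acd,\ bc'd$ | $abd$ | $abcc'$ | $ab$ |
|---|---|---|---|---|---|---|---|
| $\tau(S)$ | $0$ | $h-\frac12$ | $1$ | $h$ | $2h-1$ | $2h$ | $2h-\frac32$ |

Insert 1) and omit errors of size $O(\delta t)$. Then (2) gives $g(ab)\le\Delta$, and (3) gives $g(abcc')\ge Lt$. As $U\le T$, (4) then gives $U(ab)\le\Delta$. Adding,
$$(2h-\tfrac32)Lt=T(ab)\le2\Delta=4hLt-2H(E),$$
which is 2). ∎

**Theorem 2.** *For any sender setting, the following are equivalent:*

1. *the setting is Ptolemaic;*
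2. *$\beta^{\rm int}=\beta$ for every unicast problem on every blow-up of the setting.*

*If the setting is not Ptolemaic, some such problem has a two-round code of rate strictly below $\beta$.*

*Proof:* Messages of one class have the same closed neighborhood in the message graph, and no two vertices of a hole or a gem do. Cliques of a blow-up project to cliques of the original graph. So blow-ups of Ptolemaic settings are Ptolemaic, and Theorem 1 shows that 1) implies 2).

Suppose the setting is not Ptolemaic. We place the unicast version of the base requests in the classes of one of three obstructions.

- **(H)** There is a hole $q_0,q_1,\dots,q_r$.
- **(C)** There is a minimal clique $\{q_0,\dots,q_{k-1}\}$ that no sender holds. Then $k\ge3$, and we take $r=2$.
- **(G)** Every clique is held by a sender, and there is a gem with path $q_1q_2q_3q_4$ and fifth vertex $q_0$. We take $r=2$.

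In (H) and (C), put $d$ in class $q_0$, each $c_i$ in $q_i$, $a$ in $q_1$ and $b$ in $q_r$. In (G), put $d,a,c,c',b$ in $q_0,q_1,q_2,q_3,q_4$ respectively. The senders required by Lemma 3 exist in each case. In (C), they are senders holding the whole clique except $q_2$, except $q_1$ and except $q_0$, respectively.

In (H) and (C), we also add *guard blocks*. Class $q_0$ receives a block of $n_a+n_b$ messages. In (C), each class $q_j$ with $j\ge3$ receives a block of $\lambda$ messages. The receiver of a guard message knows all messages outside its block. All other receivers know all guards.

*Interactive code.* Use Lemma 3. XOR the guard block of $q_0$ onto the main bits of $S_a$ and $S_b$. XOR each other guard block onto all $\lambda t$ main bits. The senders involved hold the blocks they need, and $S_b$ holds all guards, so it can remove them from what it hears. A guard receiver computes the unguarded codeword and reads off its own block. Every other receiver removes the guards and decodes as before. So two-round codes approach the rate $\lambda$.

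*Index codes.* Take an index code of length at most $(\lambda+\delta)t$ with $\delta\ge1$. Setting all guards to zero gives a code to which Lemma 4 applies. We claim that for this code
$$H(E)\ge(2hL-O(\delta))t.\tag{5}$$

In (G), every sender that holds $a$ is left and every sender that holds $b$ is right. So $C$ is determined by $E$ and $X_{cc'd}$. Therefore $H(E)\ge T(\mathcal U)-T(cc'd)$, and part 1) of Lemma 4 gives (5).

In (H) and (C), a guard block can be recovered from the transmissions of its holders once all other messages are fixed. Those holders therefore send at least as many bits as the block contains. Consequently, the senders lacking $q_0$ send at most $(\lambda+\delta-n_a-n_b)t$ bits in total. In (C), for each $j\ge3$, the senders lacking $q_j$ send at most $\delta t$ bits.

Every remaining sender is left or right. In (H) this is because the cycle is induced, and in (C) it is because such a sender must lack $q_1$ or $q_2$. Part 1) of Lemma 4 gives $H(C)\ge(\lambda-O(\delta))t$. Subtracting the bits just counted proves (5).

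Comparing (5) with part 2) of Lemma 4 gives $(h-\frac34)L=O(\delta)$. Hence $\beta\ge\lambda+\Omega(L)$ for large $L$.

Finally, put one new message in each unused class, known to no receiver and requested by a receiver with no side information. Sending these uncoded adds $O(1)$ to the two-round rate. They cannot lower $\beta$, since they can be fixed to zero. The gap survives for large $L$. ∎

In cooperative data exchange with general demands, each client is both a sender and a receiver, with the same stored messages in both roles. It wants an arbitrary, possibly empty, set of other messages.

**Corollary 2.** *There is a cooperative-data-exchange problem with general demands for which $\beta^{\rm int}<\beta$.*

*Proof:* Take the groups of Definition 6 with $r=2$, without copies or guards. There are $\lambda+2L$ messages. Three clients hold $acd$, $bc'd$ and $cc'$, and want nothing. For every sequence $u_1,\dots,u_j$ of distinct groups, add a client that holds the first $n_{u_i|u_1\cdots u_{i-1}}$ messages of each $u_i$ and wants the rest of these groups.

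The code of Lemma 3 serves each client group by group, so $\beta^{\rm int}\le\lambda$. Conversely, any code for these clients meets the base requests. Consider an index code of length at most $(\lambda+\delta)t$ with $\delta\ge1$.

Extend a given sequence to one containing all five groups. By the chain rule, the client of the full sequence holds at most $2L+5$ messages. It decodes all messages, and it can itself compute the transmission of the client of the given sequence. So that transmission has at most $(\delta+5)t$ bits.

There are $O(1)$ sequences, and hence $H(E)\ge H(C|X_{cc'd})-O(\delta t)$. This gives (5), and $\beta\ge\lambda+\Omega(L)$ follows as before. ∎

### C. A polynomial gain in savings

Copying messages as above would create large savings for all codes. We therefore need another way to make a problem unicast. It uses paths of small senders, as do the codes for message-connected cycles in [7], [8].

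**Definition 7 (Chain version).** Suppose every message is requested. For a message $v=v_0$ with requests $(v,W_1),\dots,(v,W_m)$, add messages $v_1,\dots,v_m$ and senders $\{v_{i-1},v_i\}$ for $1\le i\le m$. Replace the requests for $v$ by $(v_i,W_i)$ for $1\le i\le m$ and by $(v,\{v_m\})$. Doing this for every $v$ gives a unicast problem, the *chain version*.

**Lemma 5.** *Every two-round code gives a two-round code for the chain version with the same savings. If, for a given $t$, all fibers of all index codes for a problem have size at most $F$, then the same holds for its chain version.*

*Proof:* For the first claim, the new senders transmit $x_{v_{i-1}}\oplus x_{v_i}$. This costs one message length per new message, and any message of a chain then determines the others.

For the second claim, fix an index code for the chain version and a codeword $\gamma$. Assign to each value of $x_v$ values of $x_{v_1},\dots,x_{v_m}$. Whenever possible, choose them so that the senders of this chain produce their part of $\gamma$. This extends every original tuple $x$ to a tuple $\hat x$. The original senders can transmit the codeword of $\hat x$, with one holder of $v$ simulating the chain of $v$.

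We check that this is an index code for the original problem. Suppose $x$ and $x'$ have the same codeword and agree on $W_i$. Then $\hat x$ and $\hat x'$ agree at $v_i$. Replace the entries $v_{i+1},\dots,v_m$ of $\hat x$ by those of $\hat x'$. The codeword does not change, and the new tuple agrees with $\hat x'$ at $v_m$. Hence $x_v=x'_v$.

Deleting the new messages maps the fiber of $\gamma$ in the chain version into the fiber of $\gamma$ in this code. The map is injective, because $\gamma$ and $x_{W_i}$ determine $x_{v_i}$. ∎

We write $S\leftarrow S'$ if each message in $S$ is requested by a receiver that knows $S'$.

**Definition 8 (Filter).** A level-$0$ filter on one message adds nothing. For $j\ge1$, a level-$j$ filter on a block of $20^j$ messages is built as follows, where a *unit* is a set of $20^{j-1}$ messages.

- Split the block into halves $P$ and $R$, of ten units each.
- Add new sets $Q,A,B$ of ten units each, $J_1,J_2,J_3$ of fifteen units each, and $J_4,J_5$ of seven units each.
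- Add a left sender holding $P,R,A,J_1,\dots,J_5$, a right sender holding $Q,R,B$, and a link sender holding $P,Q$.
- Add the requests
$$\begin{gathered}P\leftarrow Q,\quad Q\leftarrow P,\quad J_1\cdots J_5\leftarrow PR,\quad P\leftarrow ABR,\quad R\leftarrow ABPQ,\\ AB\leftarrow J_1,\quad AR\leftarrow J_2,\quad BR\leftarrow J_3,\quad P\leftarrow AJ_4,\quad P\leftarrow BJ_5.\end{gathered}$$
- Put a separate level-$(j-1)$ filter on each of the $59$ units of $J_1,\dots,J_5$.

Let $\mathcal I_k$ be the problem consisting of $20^k$ messages and a level-$k$ filter on them.

**Lemma 6.** *On any fiber of any index code for $\mathcal I_k$, a block carrying a level-$j$ filter takes at most $2^{(59/3)^jt}$ values.*

*Proof:* We use induction on $j$, the case $j=0$ being trivial. Fix a nonempty fiber, with codeword $\gamma$. Choose a distribution on it under which the block $(P,R)$ is uniform on its possible values. We use the names of the sets for the corresponding random variables, and put $\Sigma=H(P,R)$.

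By the requests, $P$ and $Q$ determine each other on the fiber. The same is true of $(P,R)$ and $(A,B,R)$. Therefore
$$H(A,B,R)=\Sigma,\quad H(P|A,R)=\Sigma-H(A,R),\quad H(Q|B,R)=\Sigma-H(B,R).\tag{6}$$

Draw $(A,B,R)$. Then independently draw two full tuples from our distribution: $x$ conditioned on the value of $(A,R)$, and $x'$ conditioned on the value of $(B,R)$. Form $x^*$ from $x$ by replacing its $Q$ and $B$ entries with those of $x'$. Let $P^*,Q^*$ be the $P$ and $Q$ entries of $x^*$. Then $(A,R,P^*)$ has the law of $(A,R,P)$, and $(B,R,Q^*)$ has the law of $(B,R,Q)$.

On $x^*$, the right sender of this filter sees what it sees on $x'$. Every other sender, except the link of this filter, sees what it sees on $x$. Since no sender listens, the codeword of $x^*$ differs from $\gamma$ at most in the transmission of that link, which is a function of $(P^*,Q^*)$.

The code has zero error, so the request $R\leftarrow ABPQ$ is met on $x^*$. Hence $R$ is a function of $(A,B,P^*,Q^*)$, and
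$$\begin{aligned}H(A,B,R)+H(P|A,R)+H(Q|B,R)&=H(A,B,R,P^*,Q^*)\\&=H(A,B,P^*,Q^*)\\&\le H(A,B)+H(P|A)+H(Q|B).\end{aligned}$$
Using (6) and then the last five groups of requests,
$$3\Sigma\le H(A,B)+H(A,R)+H(B,R)+H(P|A)+H(P|B)\le\sum_{i=1}^5H(J_i).$$
By induction, each of the $59$ units has entropy at most $(59/3)^{j-1}t$. Thus $\Sigma\le(59/3)^jt$. ∎

**Theorem 3.** *For every $k\ge1$ there is a unicast multi-sender problem with $N\le20\cdot59^k$ messages such that*
$$\sigma\le(59/3)^k\qquad\text{and}\qquad\sigma^{\rm int}\ge20^k .$$
*Two-round codes suffice for the second bound. In particular, $\sigma^{\rm int}\ge N^{1/250}\sigma$ for all large $k$.*

*Proof:* We take the chain version of $\mathcal I_k$.

*Size.* There are $59^{k-j}$ filters of level $j$, and each adds $89\cdot20^{j-1}$ messages of its own. So $\mathcal I_k$ has at most $(1+\frac{89}{39})59^k$ messages. Each has between one and five requests, which gives $N\le20\cdot59^k$.

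*Index codes.* On a fiber, the block of a filter determines its sets $J_i$, $A$, $B$ and $Q$. So the top block determines every message of $\mathcal I_k$. By Lemmas 6 and 5, every fiber of an index code for the chain version has size at most $2^{(59/3)^kt}$. Counting fibers gives $\sigma\le(59/3)^k$.

*Interactive code.* Let $t$ be even. All filters of $\mathcal I_k$ act in parallel. In one filter, let $n$ be the number of bits in $P$, and use the random vector $Y$ of Section III-B.

By Lemma 1, the left sender can announce in $O(\log n)$ bits a translation that moves $(x_P,x_R)$ to some $(y_c,y_d)\in\mathcal T_{\{c,d\}}$. Put $y_a=y_c\vee y_d$ and $y_b=y_c\wedge y_d$.

Let $i_1,i_2,i_3$ be the indices of $(y_a,y_b)$, $(y_a,y_d)$ and $(y_b,y_d)$ in their type classes. Each fits in $1.5n$ bits. Let $i_4$ and $i_5$ be the indices of $y_c$ among the sequences having the prescribed joint type with $y_a$ and with $y_b$, respectively. Each fits in $0.7n$ bits, because
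$$H(Y_c|Y_a)=H(Y_c|Y_b)=\tfrac32-h<0.7 .$$

The left sender transmits $x_A\oplus y_a$ and $x_{J_m}\oplus i_m$ for $1\le m\le5$. The link transmits $x_P\oplus x_Q$. In the second round, the right sender recovers $x_P$, computes $y_b$, and transmits $x_B\oplus y_b$.

The requests $P\leftarrow ABR$ and $R\leftarrow ABPQ$ are met because $y_a\oplus y_b=y_c\oplus y_d$. All the others are met directly by construction. The code spends $t$ bits for each message outside the top block, and $O(\log t)$ further bits. Letting $t\to\infty$ and applying Lemma 5 gives $\sigma^{\rm int}\ge20^k$.

The last assertion follows from $\log(60/59)/\log59>1/250$. ∎
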